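# ON THE CRITICAL MIXING RATE FOR NONPARAMETRIC CLASSIFICATION OF GAUSSIAN CURVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a stationary sequence of Gaussian curves must mix for the moving window rule to be consistent without a condition of local dependence. The marginal law is a Gaussian measure on a separable Banach space with small ball exponent of order $h^{-a}$, or has a continuous, positive, square integrable density with respect to such a measure. The regression function is almost everywhere continuous with values in $(0,1)$, and the Bayes error $L^*$ is less than $1/2$. We allow every deterministic smoothing factor tending to zero for which the expected number of curves in the window diverges in probability. The rule is then consistent for all sequences with mixing rate $b$ if and only if $b(t)\le\exp(-c\log^2t)$ for some $c>0$ and all large $t$. The threshold is the same for 2-$\alpha$-mixing and for $\beta$-mixing, and depends neither on the norm nor on $a$. When $\log(1/b(t))=o(\log^2t)$, the error can converge to $1-L^*$, the largest possible value. Brownian curves with the $L^1$ distance are an example.

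**Mathematics Subject Classification.** 62G08, 62H30, 60G15.

*Keywords and phrases.* Moving window rule, mixing condition, local dependence, small ball probability, consistency.

## 1. Introduction

Curves recorded one after another, such as daily profiles cut out of a continuous signal, are seldom independent. Kernel methods for such data are usually analysed under two hypotheses (see [8, 13, 20, 21], and [14] for recent work on local linear estimation). A mixing condition controls observations that are far apart in time. A condition of local dependence prevents two observations from falling too often into the same small ball. In finite dimension, the second hypothesis is not needed for classification from $\beta$-mixing data, whatever the rate (Rem. 4.3). We show that Gaussian curves behave differently, and we find the rate at which this hypothesis becomes superfluous.

Let $(\mathcal F,\|\cdot\|)$ be a separable Banach space and let $(X,Y)\in\mathcal F\times\{0,1\}$ have law $P$. Write $\mu$ for the law of $X$ and $\eta(x)=\mathbb P(Y=1\mid X=x)$. The Bayes rule $g^*=\mathbb 1_{\{\eta\ge1/2\}}$ has error $L^*$. A *training sequence* is a stationary sequence $Z_i=(X_i,Y_i)$ with marginal $P$, independent of $(X,Y)$. Let $B_{x,h}$ be the closed ball with center $x$ and radius $h$, and count the votes
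$$S_n^y(x)=\sum_{i=1}^n\mathbb 1_{\{X_i\in B_{x,h_n},\,Y_i=y\}}.$$
The moving window rule is $g_n=\mathbb 1_{\{S_n^1>S_n^0\}}$, and its error is $L_n=\mathbb P(g_n(X)\ne Y\mid Z_1,\dots,Z_n)$. It is consistent if $\mathbb EL_n\to L^*$. We have (see [6])
$$\mathbb EL_n-L^*=\mathbb E\big[|2\eta(X)-1|\,\mathbb 1_{\{g_n(X)\ne g^*(X)\}}\big]\le1-2L^*.\tag{1.1}$$

For independent data, Abraham, Biau and Cadre [1] proved consistency under the Besicovitch condition (Assumption 3.3 below) when
$$h_n\to0\quad\text{and}\quad\mathcal N_k(h_n/2)/n\to0\ \text{ for every }k.\tag{1.2}$$
Here $\mathcal N_k(r)$ is the number of open balls of radius $r$ needed to cover $\mathcal F_k$, and $(\mathcal F_k)$ is an increasing sequence of totally bounded Borel sets whose union has full measure. Younso ([20], Cor. 3.8) extended this to 2-$\alpha$-mixing sequences with rate $t^{-\theta}$, $\theta>2$. He assumes the local dependence condition
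$$\mathbb P(X_i\in B_{x,h},\,X_j\in B_{x,h})\le C\mu(B_{x,h})^{1+\epsilon_1},\qquad i\ne j,\tag{1.3}$$
which his proof uses with $1/(\theta-1)<\epsilon_1\le1$. Random fields are treated in [21].

We call a deterministic smoothing factor $(h_n)$ *admissible* if
$$h_n\to0\quad\text{and}\quad n\mu(B_{X,h_n})\to\infty\ \text{ in probability}.$$
Condition (1.2) implies admissibility, by Lemma 3.6 of [20]. Moreover, the bound (6.8) of [20] gives consistency for every admissible smoothing factor under the other hypotheses of that paper.

Our main result, Theorem 4.2, concerns Gaussian curves with a small ball exponent of polynomial order and noisy labels with an almost everywhere continuous $\eta$. In this setting, (1.3) can be dropped for all admissible smoothing factors exactly when the mixing rate is at most $\exp(-c\log^2t)$ for some $c>0$. No polynomial rate is enough, and the rule may then converge to the opposite of the Bayes rule. Under the more restrictive condition (1.2), large polynomial exponents suffice and small ones do not (Cor. 5.1).

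The threshold comes from two scales. Put $d=h^{-a}$. Almost all the mass of a typical ball of radius $h$ lies in a set of curves of total probability at most of order $e^{-cd}$. Such rare curves can be made to arrive in clusters of length $t$ as long as $b(t)$ is larger than that probability. On the other hand, $\log\mu(B_{X,h})$ has fluctuations of order $\sqrt d$, so an admissible window holds $e^{K\sqrt d}$ curves, where $K$ may diverge arbitrarily slowly. Comparing $t$ with this number gives the exponent $\log^2t$.

Several ingredients have precedents. Dereich and Lifshits [5] established the order and the concentration of $\log\mu(B_{X,h})$. Preiss [15] and Preiss, Riss and Tišer [16] constructed Gaussian measures on Hilbert space for which sets of small measure dominate small balls, and [22] gives a spectral condition for this phenomenon. Its counterpart in data analysis is known as hubness [18]. Prolonging the visits to rare states is a classical way to build mixing counterexamples [7]. The counterexamples to the density theorem lead to irregular regression functions and affect independent samples. In ours, $\eta$ may be constant, and the failure is due to dependence alone.

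## 2. Mixing conditions and preliminaries

For a training sequence, let
$$\alpha(t)=\sup_{A,A'}|\mathbb P(Z_0\in A,Z_t\in A')-P(A)P(A')|,\qquad
\beta(t)=\mathbb E\sup_{C\in\sigma(Z_i,\,i\ge t)}|\mathbb P(C\mid Z_i,\,i\le0)-\mathbb P(C)|.$$
Thus $\alpha$ is the 2-$\alpha$-mixing coefficient used in [20], and $\alpha\le\beta$. A *rate* is a non-increasing sequence $(b(t))_{t\ge1}$ of positive numbers tending to $0$. For real $t$ we put $b(t)=b(\lceil t\rceil)$.

Let $\gamma_N$ be the standard Gaussian measure on $\mathbb R^N$, $\psi$ its density and $|\cdot|$ the Euclidean norm. We use the following known facts.

**Lemma 2.1.**

(a) *(Prékopa [17]) Marginals of log-concave functions are log-concave.*

(b) *(Talagrand [19]) If $\gamma_N(A)>0$, there are $U\sim\gamma_N$ and $U'\sim\gamma_N(\cdot\mid A)$ with $\mathbb E|U-U'|^2\le-2\log\gamma_N(A)$.*

(c) *(see [10]) If $V$ has a log-concave density with respect to $\gamma_N$, then $\operatorname{var}F(V)\le\mathbb E|\nabla F(V)|^2$. If $F$ is 1-Lipschitz, then also $\mathbb P(|F(V)-\mathbb EF(V)|\ge u)\le2e^{-u^2/2}$.*

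(d) *(Hargé [9]) If that density is also even and $F$ is convex, then $\mathbb EF(V)\le\int F\,\mathrm d\gamma_N$.*

## 3. Consistency for Gaussian curves under mixing conditions

Let $\gamma$ be a centered Gaussian measure on $\mathcal F$, and put
$$\ell_h(x)=-\log\gamma(B_{x,h}),\qquad\varphi(h)=\ell_h(0),\qquad\Lambda(h)=\int\ell_h\,\mathrm d\gamma.$$

**Assumption 3.1.** There are $a,C_0>0$ with $C_0^{-1}h^{-a}\le\varphi(h)\le C_0h^{-a}$ for $0<h\le1$.

**Assumption 3.2.** The measure $\mu$ has a continuous, strictly positive density $f\in L^2(\gamma)$ with respect to $\gamma$.

**Assumption 3.3.** As $h\to0$, $\mu(B_{x,h})^{-1}\int_{B_{x,h}}\eta\,\mathrm d\mu\to\eta(x)$ in $\mu$-measure.

**Assumption 3.4.** At $\mu$-almost every $x$, the function $\eta$ is continuous and $0<\eta(x)<1$.

Assumption 3.4 implies Assumption 3.3 (see [4]). Examples are given in Section 5. The next proposition collects the Gaussian estimates that we need. Part (i) is essentially in [5].

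**Proposition 3.5.** *Under Assumption 3.1, $\Lambda$ is finite, convex and non-increasing. There are $C_1,c_0,h_0>0$, depending only on $a$ and $C_0$, such that the following hold for $0<h\le h_0$ and $d=h^{-a}$.*

(i) *$d/C_0\le\Lambda(h)\le C_1d$ and $\int(\ell_h-\Lambda(h))^2\,\mathrm d\gamma\le2\Lambda(h)$.*

(ii) *For each $K>0$ there is $p(K)>0$, independent of $h$, with $\gamma\{\ell_h\ge\Lambda(h)+K\sqrt d\}\ge p(K)$.*

(iii) *There is a Borel set $M_h$ with*
$$\gamma(M_h)\le2e^{-c_0d},\qquad\int\frac{\gamma(B_{x,h}\setminus M_h)}{\gamma(B_{x,h})}\,\gamma(\mathrm dx)\le2e^{-c_0d}.$$

From now on we write
$$d_n=h_n^{-a},\qquad\nu_n=ne^{-\Lambda(h_n)}.$$
The number $\nu_n$ is the typical number of curves in the window, in the following sense.

**Lemma 3.6.** *Suppose that Assumptions 3.1–3.2 hold and $h_n\to0$. Then $(h_n)$ is admissible if and only if $(\log\nu_n)/\sqrt{d_n}\to\infty$. In that case $\log(n\mu(B_{X,h_n}))/\log\nu_n\to1$ in probability.*

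**Theorem 3.7.** *Suppose that Assumptions 3.1–3.3 hold. There is $C_*$, depending only on $a$ and $C_0$, with the following property. Let $b$ be a rate and let $(h_n)$ be admissible. If, for some $\epsilon\in(0,1)$ and all large $n$,*
$$b(\nu_n^{1-\epsilon})\le\exp(-C_*d_n),\tag{3.1}$$
*then $\mathbb EL_n\to L^*$ for every training sequence with $\alpha\le b$.*

## 4. Inconsistency and the critical mixing rate

Condition (3.1) is optimal up to the constant $C_*$ and the sign of $\epsilon$.

**Theorem 4.1.** *Suppose that Assumptions 3.1, 3.2 and 3.4 hold. There is $c_*>0$, depending only on $a$ and $C_0$, such that every rate $b$ admits a training sequence with the following properties.*

(i) *$\beta(t)\le b(t)$ for all $t\ge1$, and the law of $(Z_1,\dots,Z_n)$ is absolutely continuous with respect to $P^{\otimes n}$ for every $n$.*

(ii) *If $(h_n)$ is admissible and $\epsilon>0$, then $\mathbb EL_n\to1-L^*$ along every infinite set of integers $n$ on which*
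$$b(\nu_n^{1+\epsilon})\ge\exp(-c_*d_n).\tag{4.1}$$

The sequence does not depend on the smoothing factor. By (i), no curve occurs in it twice. Our main result combines the two theorems.

**Theorem 4.2.** *Suppose that Assumptions 3.1, 3.2 and 3.4 hold and $L^*<1/2$. For a rate $b$, the following are equivalent.*

(a) *The rule is consistent for every admissible $(h_n)$ and every training sequence with $\alpha\le b$.*

(b) *The rule is consistent for every admissible $(h_n)$ and every training sequence with $\beta\le b$.*

(c) *For some $c>0$ and all large $t$, $b(t)\le\exp(-c\log^2t)$.*

*If (c) fails, there are a training sequence with $\beta\le b$ and a non-increasing admissible $(h_n)$ such that $\limsup\mathbb EL_n=1-L^*$. If $\log(1/b(t))=o(\log^2t)$, they can be chosen so that $\mathbb EL_n\to1-L^*$.*

**Remark 4.3.** There is no such threshold in $\mathbb R^q$. There, Assumption 3.3 always holds, and the covering lemma (see [6], Chap. 10) gives
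$$\sup_{u,h}\int\frac{\mathbb 1_{\{u\in B_{x,h}\}}}{\mu(B_{x,h})}\,\mu(\mathrm dx)\le C_q.$$
Split the sample into $p$ subsequences with step $p$. Berbee's lemma [2] replaces each of them by an i.i.d. sequence, changing each term with probability at most $\beta(p)$. This changes $S_n^y(x)/(n\mu(B_{x,h_n}))$ by at most $2C_q\beta(p)$ in $L^1(\mathbb P\otimes\mu)$. For fixed $p$ and admissible $(h_n)$, Chebyshev's inequality applies to each i.i.d. subsequence. Letting $p\to\infty$ proves consistency as soon as $\beta(p)\to0$.

## 5. Smoothing factor selection and examples

Condition (1.2) forces larger windows than admissibility does, and this compensates for part of the dependence.

**Corollary 5.1.** *Suppose that Assumptions 3.1–3.2 hold. There are $\theta_0,\theta_1\in(0,\infty)$, depending only on $a$ and $C_0$, with the following properties.*

(a) *Under Assumption 3.3 and (1.2), the rule is consistent whenever $\alpha(t)\le Ct^{-\theta}$ with $\theta>\theta_1$. Condition (1.3) is not needed.*

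(b) *Under Assumption 3.4, there are sets $\mathcal F_k$, a smoothing factor satisfying (1.2) and a training sequence with $\beta(t)\le t^{-\theta_0}$ such that $\mathbb EL_n\to1-L^*$.*

Assumption 3.1 holds with $a=2$ for Brownian motion in $L^p[0,1]$, $1\le p<\infty$, and in $C[0,1]$. It holds in the same spaces for fractional Brownian motion, with $a$ the inverse of the Hurst index (see [11, 12]). Here are two examples with a Brownian motion $W$ and the $L^1$ norm, which is the norm used in the simulations of [20].

**Example 5.2.** Let $X=W$, and let $Y$ be independent of $X$ with $\mathbb P(Y=1)=0.99$. There is a training sequence with $\beta(t)=O(\exp(-\log^{3/2}t))$ and an admissible smoothing factor for which $\mathbb EL_n\to0.99$.

**Example 5.3.** Let $Y$ be a fair coin independent of $W$, and for $\lambda>0$ put
$$X(s)=W(s)+\lambda(2Y-1)(s-s^2/2).$$
With $I(x)=\int_0^1x(s)\,\mathrm ds$, the Cameron–Martin formula gives $f=e^{-\lambda^2/6}\cosh(\lambda I)$ and $\eta=(1+e^{-2\lambda I})^{-1}$. All our assumptions hold, and $L^*\to0$ as $\lambda\to\infty$. So two well separated Gaussian classes can be misclassified with probability arbitrarily close to one, under a mixing rate faster than every power.

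## 6. Proofs

*Proof of Proposition 3.5.* Let $(e_i)$ be an orthonormal basis of the Cameron–Martin space and let $(\xi_i)$ be independent standard normal variables. Then $W_N=\sum_{i\le N}\xi_ie_i$ converges almost surely to some $W\sim\gamma$ (see [3]).

For $x$ in the support of $\gamma$, the function $r\mapsto\gamma(B_{x,r})$ is positive and log-concave, hence continuous. So spheres centered at $x$ are null. Denoting by a superscript $N$ the quantities defined from the law of $W_N$, we obtain for every $r>0$
$$\varphi^N(r)\to\varphi(r),\qquad\ell_r^N(W_N)\to\ell_r(W)\quad\text{a.s.}\tag{6.1}$$
Anderson's inequality gives $\varphi^N\le\varphi$.

In Steps 1–5 we identify the span of $e_1,\dots,e_N$ with $\mathbb R^N$, which carries the two norms $|\cdot|$ and $\|\cdot\|$, and we drop the superscript. We take $h$ small, and then $N$ so large that $\varphi(h)\ge d/(2C_0)$. Constants depend only on $a$ and $C_0$.

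*Step 1. Derivatives of $\ell$.* The function $\ell_r(x)$ is smooth, even in $x$, and jointly convex in $(x,r)$ by Lemma 2.1(a). Put
$$m_r=\nabla\ell_r,\qquad H_r=\nabla^2\ell_r,\qquad s_r=-r\,\partial_r\ell_r.$$
Differentiating $e^{-\ell_r(x)}=r^N\int_{\|u\|\le1}\psi(x+ru)\,\mathrm du$ shows that $\gamma_N(\cdot\mid B_{x,r})$ has mean $m_r(x)$ and covariance $I-H_r(x)$. It also gives the last identity in
$$0\le H_r\le I,\qquad\|x-m_r(x)\|\le r,\qquad s_r(x)=\operatorname{tr}H_r(x)+\langle x-m_r(x),m_r(x)\rangle.\tag{6.2}$$
Since $m_r(0)=0$, we have $m_r(x)=\bar Hx$ for a symmetric matrix $0\le\bar H\le I$. Hence the last scalar product is nonnegative. Taylor's formula, the bound $\ell_r(x-m_r(x))\ge0$ and convexity in $r$ now give
$$|m_r(x)|^2\le\min\{|x|^2,2\ell_r(x)\},\qquad\varphi(r)\le\ell_r(x)\le\varphi(r)+\tfrac12|x|^2,\qquad\operatorname{tr}H_r\le s_r\le2\ell_{r/2}.\tag{6.3}$$

Let $G$ be a $C^1$ vector field with bounded derivative and $\|G\|\le r'$. For small $\lambda>0$, the diffeomorphism $v\mapsto v-\lambda G(v)$ maps $B_{x,r}$ into $B_{x,r+\lambda r'}$. Comparing the measures and differentiating at $\lambda=0$, we get
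$$\int\big(\langle v,G(v)\rangle-\operatorname{div}G(v)\big)\,\gamma_N(\mathrm dv\mid B_{x,r})\le\frac{r'}r\,s_r(x).\tag{6.4}$$
Constant fields give
$$|\langle m_r(x),u\rangle|\le s_r(x)\|u\|/r.\tag{6.5}$$

Take $U,U'$ from Lemma 2.1(b) with $A=B_{0,r/2}$. Then $B_{U,r}\supset B_{U-U',r/2}$, so (6.3) yields
$$\Lambda(r)\le2\varphi(r/2)\le C_1r^{-a}\quad(r\le1),\qquad C_1=2^{a+1}C_0.\tag{6.6}$$

*Step 2. A curve and its neighbor.* We omit the index $h$ from $\ell,m,H,s$. Let $U\sim\gamma_N$ and, given $U$, let $V\sim\gamma_N(\cdot\mid B_{U,h})$. The pair has density
$$p(u,v)=\psi(u)\psi(v)e^{\ell(u)}\mathbb 1_{\{\|u-v\|\le h\}}.$$
The function $\psi e^\ell$ is even and log-concave, because $H\le I$. By Lemma 2.1(a), $V$ has an even log-concave density with respect to $\gamma_N$. Lemma 2.1(d) and (6.3) give
$$\mathbb E\ell(V)\le\Lambda(h),\qquad\max\{\mathbb Es(U),\mathbb Es(V)\}\le2\Lambda(h/2)\le C_2d.\tag{6.7}$$
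Let $Q(u,v)$ be a $C^1$ field with bounded derivative. Integration by parts with $u-v$ held fixed gives
$$\mathbb E(\operatorname{div}_uQ+\operatorname{div}_vQ)(U,V)=\mathbb E\langle U+V-m(U),Q(U,V)\rangle.\tag{6.8}$$

Put $\tau=\mathbb E\operatorname{tr}H(U)=\mathbb E\langle U,m(U)\rangle$. By (6.2), $\mathbb Es(U)\le2\tau$. Choose $A_0>1$ with $C_1A_0^{-a}\le1/(4C_0)$. By convexity,
$$(A_0-1)\,\mathbb Es(U)\ge\Lambda(h)-\Lambda(A_0h)\ge d/(4C_0).$$
Therefore
$$\tau\ge c_1d.\tag{6.9}$$

*Step 3. The two gradients differ.* Let $\Delta=m(U)-m(V)$ and $J=\mathbb E|\Delta|^2$. We show that $J\ge c_2d$. Fix $A\ge2$, $R\ge1$ and $\delta\in(0,1)$, and put $r=Ah$. Conditionally on $U$, apply (6.4) on $B_{U,h}$ to
$$G(v)=\zeta(v)-m_r(\zeta(v)),\qquad\zeta(v)=R\,(m(U)-m(v)).$$
By (6.2), $\|G\|\le r$. Writing $\zeta=\zeta(V)=R\Delta$, we have
$$-\operatorname{div}G(V)=R\operatorname{tr}\big[(I-H_r(\zeta))H(V)\big]\ge R\operatorname{tr}H(V)-R\,s_r(\zeta).$$
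Since $\|V-m(U)\|\le2h$, (6.3) and (6.5) give
$$\langle V,G(V)\rangle\ge R\langle V,\Delta\rangle-R\,|m(U)|\,|\Delta|-\frac2A\,s_r(\zeta).$$
Also $s_r(\zeta)\le2\varphi(r/2)+R^2|\Delta|^2$, by (6.3). Taking expectations in (6.4) and dividing by $R$, we obtain
$$\mathbb E\big[\operatorname{tr}H(V)+\langle V,\Delta\rangle\big]\le\frac ARC_2d+\sqrt{2\Lambda(h)J}+4\varphi(Ah/2)+2R^2J.\tag{6.10}$$

Use (6.8) with $Q=m(v)$, together with $\mathbb E(V\mid U)=m(U)$. They show that the left side of (6.10) equals $\tau-\mathbb E\langle U-m(U),\Delta\rangle$. Decompose
$$U-m(U)=(U-m_{\delta h}(U))+(m_{\delta h}(U)-m(U)).$$
The first term has $\|\cdot\|$-norm at most $\delta h$, so (6.5) applies to it. For the second we use (6.3). This gives
$$\mathbb E\langle U-m(U),\Delta\rangle\le2\delta C_2d+2\sqrt{2\Lambda(\delta h)J}.$$
Altogether,
$$c_1d\le\Big[\Big(\frac AR+2\delta\Big)C_2+4C_0\Big(\frac2A\Big)^a\Big]d+3\sqrt{2C_1\delta^{-a}dJ}+2R^2J.$$
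Choose $A$ large, then $R$ large and $\delta$ small, so that the bracket is at most $c_1/2$. It follows that $J\ge c_2d$.

*Step 4. The neighbor has a heavier ball.* Put $\Sigma=H(U)-H(V)$, a symmetric matrix with eigenvalues in $[-1,1]$. For $0<\lambda\le1/2$, subtract $\lambda(m(u)-m(v))$ from both $u$ and $v$. This is a diffeomorphism of $\mathbb R^{2N}$ which preserves $u-v$, and its Jacobian at $(U,V)$ is $\det(I-\lambda\Sigma)$. Since $p(v,u)$ is a probability density with the same support as $p(u,v)$,
$$\mathbb E\,\frac{p(V-\lambda\Delta,U-\lambda\Delta)\det(I-\lambda\Sigma)}{p(U,V)}=1.$$
By Jensen's inequality,
$$0\ge\mathbb E\big[\lambda\langle U+V,\Delta\rangle-\lambda^2|\Delta|^2+\ell(V-\lambda\Delta)-\ell(U)+\log\det(I-\lambda\Sigma)\big].$$
We insert the bounds
$$\ell(V-\lambda\Delta)\ge\ell(V)-\lambda\langle m(V),\Delta\rangle,\qquad\log\det(I-\lambda\Sigma)\ge-\lambda\operatorname{tr}\Sigma-\lambda^2\operatorname{tr}\Sigma^2.$$
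By (6.8), $\mathbb E\operatorname{tr}\Sigma=\mathbb E\langle U+V-m(U),\Delta\rangle$. Moreover $\operatorname{tr}\Sigma^2\le\operatorname{tr}H(U)^2+\operatorname{tr}H(V)^2\le s(U)+s(V)$. Hence
$$\mathbb E\ell(U)-\mathbb E\ell(V)\ge\lambda J/2-2\lambda^2C_2d\ge4\kappa d,$$
where $\lambda=\min\{1/2,c_2/(8C_2)\}$ and $\kappa=\lambda c_2/16$.

By (6.3), $F=\sqrt{2\ell}$ is 1-Lipschitz. For $U$, and likewise for $V$, we have $\mathbb EF\le\sqrt{2C_1d}$, $\operatorname{var}F\le1$ and
$$2(\ell-\mathbb E\ell)=(F-\mathbb EF)(F+\mathbb EF)-\operatorname{var}F.$$
So, for large $d$, a deviation of $\ell$ by $\kappa d$ forces a deviation of $F$ by a constant multiple of $\sqrt d$. Lemma 2.1(c) gives
$$\mathbb P\big(\ell(U)\le\Lambda(h)-\kappa d\big)\le2e^{-c_0d},\qquad\mathbb P\big(\ell(V)\ge\Lambda(h)-3\kappa d\big)\le2e^{-c_0d}.\tag{6.11}$$

*Step 5. Fluctuations.* By Lemma 2.1(c) and (6.3),
$$\operatorname{var}\ell(U)\le\mathbb E|m(U)|^2\le2\Lambda(h).\tag{6.12}$$
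Splitting $U=(U-m_{\delta h}(U))+m_{\delta h}(U)$ in the definition of $\tau$, we get
$$c_1d\le\delta C_2d+\big(2\Lambda(\delta h)\,\mathbb E|m(U)|^2\big)^{1/2}.$$
With the $\delta$ of Step 3, this gives $\mathbb E|m(U)|^2\ge c_3d$. The function $|m|$ is 1-Lipschitz, so its variance is at most $1$. By Chebyshev's inequality, for large $d$ the inequalities
$$|m(U)|^2\ge c_3d/2,\qquad\ell(U)\ge\Lambda(h)-2\sqrt{2C_1d}$$
hold together with probability at least $1/2$.

Given $K$, put $K'=2(K+2\sqrt{2C_1})/c_3$, $\lambda=K'/\sqrt d$ and $\widetilde U=U+\lambda m(U)$. Convexity gives $\ell(\widetilde U)\ge\ell(U)+\lambda|m(U)|^2$. Hence $\widetilde U$ belongs to $D=\{\ell\ge\Lambda(h)+K\sqrt d\}$ with probability at least $1/2$. The map $x\mapsto x+\lambda m(x)$ is a diffeomorphism, so the relative entropy of $\widetilde U$ with respect to $\gamma_N$ is
$$\mathbb E\Big[\lambda\langle U,m(U)\rangle+\frac{\lambda^2}2|m(U)|^2-\log\det(I+\lambda H(U))\Big]\le\frac{\lambda^2}2\,\mathbb E\big[|m(U)|^2+\operatorname{tr}H(U)^2\big]\le K'^2(C_1+C_2).$$
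This entropy is at least $\mathbb P(\widetilde U\in D)\log(1/\gamma_N(D))-\log2$. Therefore
$$\gamma_N(D)\ge p(K):=\tfrac14\exp\big(-2K'^2(C_1+C_2)\big).\tag{6.13}$$

*Step 6. Passage to the limit.* We restore the superscripts. The first inequality of (6.6) and the bound (6.12) hold at every radius, so $\ell_r^N(W_N)$ is bounded in $L^2$. With (6.1), this gives $\Lambda^N(r)\to\Lambda(r)$. The properties of $\Lambda$ and part (i) follow, using Fatou's lemma for the variance. Part (ii) follows from (6.13) and the portmanteau theorem.

Put $M_h=\{\ell_h\le\Lambda(h)-2\kappa d\}$. The first bound of (6.11) gives $\gamma(M_h)\le2e^{-c_0d}$. With $(W_N')$ an independent copy of $(W_N)$, the second bound reads
$$\mathbb E\Big[e^{\ell_h^N(W_N)}\,\mathbb 1\big\{\|W_N-W_N'\|\le h,\ \ell_h^N(W_N')\ge\Lambda^N(h)-3\kappa d\big\}\Big]\le2e^{-c_0d}.$$
Since spheres are null, Fatou's lemma gives the second bound of (iii). □

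*Proof of Lemma 3.6.* By continuity of $f$, for almost every $x$,
$$\log(n\mu(B_{x,h_n}))=\log\nu_n-\big(\ell_{h_n}(x)-\Lambda(h_n)\big)+\log f(x)+o(1).\tag{6.14}$$
The measures $\mu$ and $\gamma$ are equivalent, so they define the same convergence in probability. By Proposition 3.5(i), the middle term is $O_P(\sqrt{d_n})$. This proves sufficiency and the last assertion. Conversely, suppose that $\log\nu_n\le K\sqrt{d_n}$ along a subsequence. By Proposition 3.5(ii), $n\gamma(B_{x,h_n})\le1$ on a set of $\gamma$-measure at least $p(K)$. Hence $(h_n)$ is not admissible. □

*Proof of Theorem 3.7.* Put $B=B_{x,h_n}$ and $T=\lceil\nu_n^{1-\epsilon}\rceil$. The covariance of two terms of $S_n^y(x)$ is at most $\mu(B)$, and at most $b(T)$ if their indices differ by $T$ or more. Thus
$$\operatorname{var}\frac{S_n^y(x)}{n\mu(B)}\le\frac{2T}{n\mu(B)}+\frac{b(T)}{\mu(B)^2}.$$
The first term tends to $0$ in $\mu$-measure by Lemma 3.6. By (6.14), $\mu(B)\ge e^{-(C_1+1)d_n}$ on a set whose measure tends to $1$. So the second term also tends to $0$ if $C_*=2C_1+3$. By Assumption 3.3,
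$$\frac{S_n^1(X)-S_n^0(X)}{n\mu(B_{X,h_n})}\to2\eta(X)-1\quad\text{in probability},$$
and (1.1) concludes the proof. □

*Proof of Theorem 4.1.* *Step 1. Construction.* For large integers $j$, put
$$r_j=j^{-1/a},\qquad M^j=M_{r_j},\qquad T_j=\max\{t\in\mathbb N^*:b(t)\ge e^{-c_0j/4}\}.$$
The sequence $(T_j)$ is non-decreasing. By the Cauchy–Schwarz inequality, $\mu(M^j)\le Ce^{-c_0j/2}$. Hence almost every $x$ lies in finitely many $M^j$. Define disjoint sets
$$E_j=\Big\{(x,y):x\in M^j\setminus\bigcup_{l>j}M^l,\ y=g^*(x)\Big\},\qquad\delta_j=P(E_j)\le Ce^{-c_0j/2}.$$
Fix $j_0$ so large that $\sum_{j\ge j_0}\delta_j\le1/4$ and $4C\sum_{j\ge j_0}e^{-c_0j/4}\le1$. Let $E_0$ be the complement of $\bigcup_{j\ge j_0}E_j$, and let $\delta_0=P(E_0)\ge3/4$. For $j\ge j_0$, define $q_j$ and $\pi_j$ by
$$q_j=\frac{\delta_j}{\delta_0+\delta_{j_0}+\dots+\delta_j},\qquad(1-\pi_j)^{T_j}=1-q_j.$$
Then $q_j\le2\delta_j\le1/2$ and $\pi_j\le4\delta_j/T_j$. Choose for each $j$ a countable Borel partition of $\mathcal F$ into cells of diameter at most $r_j/j$.

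Independently for each $j\ge j_0$ and $s\in\mathbb Z$, a *cluster of level $j$* starts at time $s$ with probability $\pi_j$. It is active at the times $s,\dots,s+T_j-1$. It carries an independent random cell of the $j$th partition, equal to $D$ with probability $P(E_j\cap(D\times\{0,1\}))/\delta_j$. At a given time, level $j$ is active with probability $q_j$, so only finitely many levels are active.

Given the clusters, draw the $Z_t$ independently, using one auxiliary uniform variable for each $t$, as follows.

- If no cluster is active at time $t$, call $t$ *free* and draw $Z_t$ from $P(\cdot\mid E_0)$.
- Otherwise, take the most recent active cluster of the highest active level $j$. If its cell is $D$, draw $Z_t$ from $P(\cdot\mid E_j\cap(D\times\{0,1\}))$.

The sequence is stationary. The highest active level equals $j$ with probability $q_j\prod_{l>j}(1-q_l)=\delta_j$, and $t$ is free with probability $\delta_0$. Hence $Z_t$ has law $P$. Given the clusters, the $Z_t$ are independent with laws absolutely continuous with respect to $P$. This proves the absolute continuity in (i).

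*Step 2. Mixing.* Replace all the random variables attached to times $s\le0$ by independent copies. The resulting sequence has the same law and is independent of $(Z_i)_{i\le0}$. It agrees with $(Z_i)$ at all times $i\ge t$, unless in one of the two versions a cluster started at a time $s\le0$ is active at time $t$. Such a cluster has $T_j>t$, and then $e^{-c_0j/4}\le b(t)$. Therefore
$$\beta(t)\le2\sum_{j\ge j_0:\,T_j>t}q_j\le4C\,b(t)\sum_{j\ge j_0}e^{-c_0j/4}\le b(t).$$

*Step 3. Masses of the windows.* Put $c_*=c_0/8$, and let $n\to\infty$ along a set on which (4.1) holds. Write
$$j=\lfloor d_n\rfloor,\qquad r^+=(1+1/j)r_j,\qquad B=B_{x,h_n},\qquad B^+=B_{x,r^+}.$$
Then $r_{j+1}<h_n\le r_j$, and (4.1) gives $T_j\ge\nu_n^{1+\epsilon}$ for large $n$. By convexity of $\Lambda$,
$$\int(\ell_{h_n}-\ell_{r^+})\,\mathrm d\gamma\le2\Lambda(h_n/2)\,\frac{r^+-h_n}{h_n}=O(1).$$
The integrand is nonnegative, so $\gamma(B^+)/\gamma(B)$ is bounded in probability. Moreover,
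$$\frac{\gamma(B\setminus M^j)}{\gamma(B)}\le\frac{\gamma(B_{x,r_j}\setminus M^j)}{\gamma(B_{x,r_j})}\cdot\frac{\gamma(B^+)}{\gamma(B)}.$$
Proposition 3.5(iii), Lemma 3.6 and the continuity of $f$ now give, in $\mu$-measure,
$$n\mu(B)\to\infty,\qquad\frac{\mu(B\setminus M^j)}{\mu(B)}\to0,\qquad\Big(1+\frac n{T_j}\Big)\mu(B^+)\to0.\tag{6.15}$$
Every subsequence has a further subsequence along which these limits hold almost everywhere. We may therefore assume that they do.

*Step 4. Counting the votes.* Fix $x$ at which (6.15) holds, $\eta$ is continuous and $\eta(x)\notin\{0,1/2,1\}$. Put $p_x=\frac12\min\{\eta(x),1-\eta(x)\}$. For large $n$, we have $g^*=g^*(x)$ and $p_x\le\eta\le1-p_x$ throughout $B$.

First consider the votes for $g^*(x)$ cast by curves in $M^j$. Almost surely, each of them comes from a cluster of some level $l\ge j$ whose cell meets $B$. Such a cell is contained in $B^+$. The expected number of these clusters that are active at some time in $[1,n]$ is at most
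$$\sum_{l\ge j:\,\delta_l>0}(n+T_l)\,\pi_l\,\frac{P(E_l\cap(B^+\times\{0,1\}))}{\delta_l}\le4\Big(1+\frac n{T_j}\Big)\mu(B^+)\to0.$$
So, with probability tending to one, there is no such vote. The votes cast by curves outside $M^j$ have expected number $n\mu(B\setminus M^j)=o(n\mu(B))$. Consequently
$$S_n^{g^*(x)}(x)/(n\mu(B))\to0\quad\text{in probability}.$$

Next, $B\times\{1-g^*(x)\}$ is contained in $E_0$. Given the clusters, each free time independently produces a vote for $1-g^*(x)$ with probability at least $p_x\mu(B)$. By the ergodic theorem, the proportion of free times tends to $\delta_0\ge3/4$. Since $n\mu(B)\to\infty$, with probability tending to one,
$$S_n^{1-g^*(x)}(x)\ge p_x\,n\mu(B)/4.$$

Thus $\mathbb P(g_n(x)\ne g^*(x))\to1$ for almost every $x$ with $\eta(x)\ne1/2$. By (1.1) and dominated convergence, $\mathbb EL_n\to1-L^*$. □

*Proof of Theorem 4.2.* If (c) holds and $(h_n)$ is admissible, Lemma 3.6 gives
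$$\frac{\log\big(1/b(\nu_n^{1/2})\big)}{d_n}\ge\frac{c\log^2\nu_n}{4d_n}\to\infty.$$
So Theorem 3.7 yields (a). Since $\alpha\le\beta$, (a) implies (b).

Suppose that (c) fails, and take the training sequence of Theorem 4.1. There are integers $t_i\to\infty$ with
$$\epsilon_i=\frac{\log(1/b(t_i))}{\log^2t_i}\to0.$$
Define $\tilde h_i$ and $n_i$ by
$$\tilde h_i^{-a}=\epsilon_i^{1/2}\log^2t_i=\epsilon_i^{-1/2}\log(1/b(t_i)),\qquad n_i=\big\lfloor t_i^{1/2}e^{\Lambda(\tilde h_i)}\big\rfloor.$$
After extracting a subsequence, $\tilde h_i$ decreases to $0$ and $n_i$ increases. Put $h_n=\tilde h_i$ for $n_i\le n<n_{i+1}$. For these $n$ we have $\nu_n\ge t_i^{1/2}-1$, whence
$$(\log\nu_n)/\sqrt{d_n}\ge(\tfrac12+o(1))\,\epsilon_i^{-1/4}\to\infty.$$
So $(h_n)$ is admissible. Also $b(\nu_{n_i}^2)\ge b(t_i)=\exp(-\epsilon_i^{1/2}d_{n_i})$. Theorem 4.1 with $\epsilon=1$ gives $\mathbb EL_{n_i}\to1-L^*>L^*$, and (b) fails.

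Finally, suppose that $\log(1/b(t))=o(\log^2t)$. Then
$$\omega(d)=\sup_{t\ge\exp\sqrt d}\frac{\log(1/b(t))}{\log^2t}\to0\quad\text{as }d\to\infty.$$
Choose a continuous increasing function $K\ge1$ with $K(d)\to\infty$ and $K(d)^2\omega(d)\to0$. For large $n$, the equation
$$\log n=\Lambda(h)+K(h^{-a})\,h^{-a/2}$$
has a unique solution $h_n$, and $h_n$ decreases to $0$. We have $\log\nu_n=K(d_n)\sqrt{d_n}$, so $(h_n)$ is admissible. Furthermore,
$$\log(1/b(\nu_n^2))\le4K(d_n)^2\omega(d_n)\,d_n=o(d_n).$$
Thus (4.1) holds with $\epsilon=1$ for all large $n$, and $\mathbb EL_n\to1-L^*$. □

*Proof of Corollary 5.1.* (a) Fix $k$ with $\gamma(\mathcal F_k)>0$. Let $A_h$ be the set of $x\in\mathcal F_k\setminus M_h$ such that
$$\gamma(B_{x,h}\setminus M_h)\le e^{-c_0d/2}\gamma(B_{x,h}),\qquad\ell_h(x)\ge\Lambda(h)-c_0d/4.$$
By Proposition 3.5, $\gamma(A_h)\to\gamma(\mathcal F_k)$ as $h\to0$. If a ball of radius $h/2$ contains a point $x\in A_h$, its intersection with $A_h$ lies in $B_{x,h}\setminus M_h$. Hence, for small $h$,
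$$\mathcal N_k(h/2)\ge\tfrac12\gamma(\mathcal F_k)\,e^{\Lambda(h)+c_0d/4}.$$
So (1.2) implies $\nu_n\ge e^{c_0d_n/4}$ for large $n$. Condition (3.1) holds with $\epsilon=1/2$ when $\theta>\theta_1=8C_*/c_0$.

(b) Put
$$\mathcal F_k=\{x:\ell_{2^{-i}}(x)\le2\Lambda(2^{-i})\text{ for all }i\ge k\}.$$
By Proposition 3.5(i) and the Borel–Cantelli lemma, these sets increase to a set of full measure. Let $i\ge k$. Points of $\mathcal F_k$ at mutual distances greater than $2^{1-i}$ are centers of disjoint balls of measure at least $e^{-2\Lambda(2^{-i})}$. Hence $\mathcal N_k(3\cdot2^{-i})\le e^{2\Lambda(2^{-i})}$. It follows that $\mathcal F_k$ is totally bounded and that, for small $h$,
$$\mathcal N_k(h/2)\le\exp(C_3h^{-a}),\qquad C_3=2\cdot12^aC_1.$$
Choose $h_n$ so that $d_n=(\log n)/(2C_3)$. Then (1.2) holds. Let $\theta_0=c_*/(4C_3)$ and $b(t)=t^{-\theta_0}$. Since $\nu_n\le n$, we have $b(\nu_n^2)\ge n^{-2\theta_0}=e^{-c_*d_n}$, and Theorem 4.1 applies. □

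## 7. Conclusion

For Gaussian curves with a small ball exponent of polynomial order and noisy labels with an almost everywhere continuous regression function, the local dependence condition of [20] can be removed for all admissible smoothing factors exactly when the mixing rate is at most $\exp(-c\log^2t)$ for some $c>0$. For slower rates, the rule can converge to the worst classifier, even when the regression function is constant.

Two limitations remain. Our training sequence has dependent labels as well as dependent curves, as the model of [20] allows, and we do not treat the subclass with conditionally independent labels. Under the covering condition (1.2), we show that the critical polynomial exponent is positive and finite, but we do not compute it.

## References

[1] C. Abraham, G. Biau and B. Cadre, On the kernel rule for function classification. *Ann. Inst. Statist. Math.* **58** (2006) 619–633.

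[2] H.C.P. Berbee, *Random Walks with Stationary Increments and Renewal Theory*. Math. Centre Tracts, Amsterdam (1979).

[3] V.I. Bogachev, *Gaussian Measures*. Amer. Math. Soc., Providence (1998).

[4] F. Cérou and A. Guyader, Nearest neighbor classification in infinite dimension. *ESAIM: PS* **10** (2006) 340–355.

[5] S. Dereich and M.A. Lifshits, Probabilities of randomly centered small balls and quantization in Banach spaces. *Ann. Probab.* **33** (2005) 1397–1421.

[6] L. Devroye, L. Györfi and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*. Springer, New York (1996).

[7] P. Doukhan, P. Massart and E. Rio, The functional central limit theorem for strongly mixing processes. *Ann. Inst. Henri Poincaré Probab. Statist.* **30** (1994) 63–82.

[8] F. Ferraty and P. Vieu, *Nonparametric Functional Data Analysis*. Springer, New York (2006).

[9] G. Hargé, A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. *Probab. Theory Relat. Fields* **130** (2004) 415–440.

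[10] M. Ledoux, *The Concentration of Measure Phenomenon*. Amer. Math. Soc., Providence (2001).

[11] W.V. Li and Q.-M. Shao, Gaussian processes: inequalities, small ball probabilities and applications. *Handbook of Statistics* **19** (2001) 533–597.

[12] M. Lifshits and T. Simon, Small deviations for fractional stable processes. *Ann. Inst. Henri Poincaré Probab. Statist.* **41** (2005) 725–752.

[13] E. Masry, Nonparametric regression estimation for dependent functional data: asymptotic normality. *Stochastic Process. Appl.* **115** (2005) 155–177.

[14] D.H. Matsuoka and H. da Silva Torrent, Strong consistency of the local linear estimator for a generalized regression function with dependent functional data. Preprint arXiv:2603.04690 (2026).

[15] D. Preiss, Gaussian measures and the density theorem. *Comment. Math. Univ. Carolin.* **22** (1981) 181–193.

[16] D. Preiss, E. Riss and J. Tišer, A set of positive Gaussian measure with uniformly zero density everywhere. *J. Eur. Math. Soc.* **23** (2021).

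[17] A. Prékopa, On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34** (1973) 335–343.

[18] M. Radovanović, A. Nanopoulos and M. Ivanović, Hubs in space: popular nearest neighbors in high-dimensional data. *J. Mach. Learn. Res.* **11** (2010) 2487–2531.

[19] M. Talagrand, Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* **6** (1996) 587–600.

[20] A. Younso, On nonparametric classification for weakly dependent functional processes. *ESAIM: PS* **21** (2017) 452–466.

[21] A. Younso, On the consistency of kernel classification rule for functional random field. *J. Soc. Française Statist.* **159** (2018) 68–87.

[22] The Lebesgue differentiation theorem in infinite dimensions. Preprint arXiv:2612.15441 (2026).
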